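\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Xmp}[Thm]{Example}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\image}{\operatorname{image}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\Pf}{\noindent\textit{Proof.}\ }
\newcommand{\done}{\hfill$\diamond$\medskip}

\title{\bf A threshold for the Hankel equations of finite-dimensional and hidden Markov models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the invariants of $d$-dimensional random processes on strings of
length $n$ over $k$ letters. For $n\ge 2d-1$, Sch\"onhuth described this model
by rank conditions and conjectured that Hankel minors define its closure. We
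treat all $k,n,d$ and find an explicit threshold $\theta_n$ of order $k^{n/2}$.
For $d\ge\theta_n$ the minors generate the prime ideal of invariants. For
$d\le\theta_n-2k^{n/4}$ they do not even define the closure as a set. We also
decide the conjecture in every case. For two letters, the results apply to
hidden Markov varieties.
\end{abstract}

\section{Introduction}

Random processes whose Hankel matrix has finite rank arose from the
identification problem for hidden Markov processes \cite{Heller,Ito}. Following
the search for hidden Markov invariants in \cite{Bray}, Sch\"onhuth \cite{S09}
studied them as algebraic statistical models $\mathbf g_{n,d}$, where $d$ bounds
the rank and $n$ is the string length. His main theorem
\cite[theorem 3.1]{S09} describes the image of $\mathbf g_{n,d}$ by ranks of
finite Hankel matrices, provided that $n\ge 2d-1$. These conditions are not
closed, so they do not by themselves supply the invariants. He conjectured that
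the Zariski closure is the zero set of the Hankel minors of size $d+1$
\cite[conjecture 3.5]{S09}.

In the same range of $n$, he later obtained the ideal of invariants by means of
an ideal quotient \cite[theorem 6.10]{S14}. For two letters and $d=2$, the minors
generate the ideal when $n=3$. A numerical computation of Hauenstein reported in
\cite{S14} showed that they fail when $n=4$, and Critch \cite{Critch} computed
generators in that case. By contrast, minors always generate the ideal for
tensor trains, the time-inhomogeneous relatives of the model \cite{HPSS}. We know
of no earlier generating set for a nonzero ideal of invariants of
$\mathbf g_{n,d}$ with $d\ge3$.

In sec.~\ref{sec.prelim} we will fix notation. In sec.~\ref{sec.models} we will
remove the hypothesis $n\ge2d-1$ from the set-theoretic theorem, by adapting
partial realization theory, and compute the dimension of the model.
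Sec.~\ref{sec.ideal} contains the main result, theorem \ref{t.main}, which is
ideal-theoretic. Above an explicit value of $d$ the Hankel minors generate the
ideal of invariants, and slightly below it their zero set is too large. The
threshold is asymptotically sharp for every alphabet. A window of relative width
$O(k^{-n/4})$, for a fixed number $k$ of letters, remains undecided. In
sec.~\ref{sec.long} we will settle Sch\"onhuth's conjecture for all parameters,
with counterexamples among strictly positive distributions. In
sec.~\ref{sec.hmm} we will obtain the ideals of an infinite family of hidden
Markov models.

\section{Preliminaries: String Functions}
\label{sec.prelim}

\subsection{Distributions as Linear Forms}

Let $\Sigma$ be an alphabet with $k\ge2$ letters and $V$ the complex vector
space with basis $\Sigma$. Put $e=\sum_{\gamma\in\Sigma}\gamma$ and choose a
complement $V'$ of $\CC e$ in $V$. Let $P$ be the free algebra on $\Sigma$ and
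$P_i$ the span of the strings of length at most $i$. A string function is a
linear form $p$ on $P$. It satisfies $\sum_\gamma p(w\gamma)=p(w)$ for all $w$
if and only if it factors through the left module
\[
S:=P/P(e-1)=\CC1\oplus PV'.
\]
The image $S_j=\CC 1\oplus P_{j-1}V'$ of $P_j$ has basis $\Sigma^j$. Hence
$S_n^*=\CC^{\Sigma^n}$, and restriction from $S_n$ to $S_j$ is marginalization.
We set $P_{-1}=S_{-1}=0$ and
\[
\alpha_i:=\dim P_i=1+k+\dots+k^i.
\]

Let $Q$ stand either for $P$, with letters acting on the right, or for $S$, with
letters acting on the left. When treating both at once, we write the action on
the left. Put $\bar Q_i=Q_i/Q_{i-1}$, and let $\bar K$ be the image in
$\bar Q_i$ of a subspace $K\subset Q_i$. Two facts follow from the displayed
decomposition of $S$.
\begin{enumerate}
\item[(F1)] The multiplication $V\otimes Q\to Q$ is injective.
\item[(F2)] The induced map $V\otimes\bar Q_i\to\bar Q_{i+1}$ is bijective,
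except for $Q=S$ and $i=0$, where it is surjective.
\end{enumerate}

\subsection{Hankel Matrices and Models}

For $p\in S_n^*$ and $i+j\le n$, the \emph{Hankel matrix} $H_{i,j}$ represents
the pairing $(u,v)\mapsto p(uv)$ on $P_i\times S_j$. Its rank is denoted by
$r_{i,j}$, which is zero if an index is $-1$. Up to transposition and redundant
rows, $H_{i,j}$ is the matrix $\mathcal P_{p,j,i}$ of \cite{S09}.

\begin{Def}
The \emph{finite-dimensional model} $\mathbf g_{n,d}$ sends a row vector $\pi$,
matrices $T_\gamma\in\CC^{d\times d}$ and a column vector $y$ with
$\sum_\gamma T_\gamma y=y$ to
\[
p(\gamma_1\dots\gamma_n)=\pi T_{\gamma_1}\cdots T_{\gamma_n}y.
\]
Let $X_{n,d}$ be the Zariski closure of its image and $I_{n,d}$ the ideal of
$X_{n,d}$. Let $J_{n,d}$ be the ideal generated by the $(d+1)$-minors of all
$H_{i,n-i}$, and $Y_{n,d}$ its zero set.
\end{Def}

We extend $T$ to an algebra homomorphism $u\mapsto T_u$ on $P$. Since $H_{i,j}$
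factors through $\CC^d$, we have $J_{n,d}\subset I_{n,d}$. Fixing a vector
$y\ne0$ does not change the image. The parameters then form an affine space of
dimension $kd^2$, so $I_{n,d}$ is prime.

Put $D_{2i}=k^i$ and $D_{2i+1}=\alpha_i$. Throughout, we write
\begin{equation}
a=\lfloor n/2\rfloor,\qquad b=\lceil n/2\rceil,\qquad
s=\alpha_a-d,\qquad t=k^b-d.
\end{equation}
Thus $D_n=\min(\alpha_a,k^b)$ and $D_{n-1}=\max(\alpha_{a-1},k^{b-1})$. For
$d\ge D_{n-1}$, no $H_{i,n-i}$ other than $H_{a,b}$ has minors of size $d+1$.
We will use the following classical result.

\begin{Thm}[\cite{HE,BV}]
\label{t.he}
Let $J$ be generated by the $(d+1)$-minors of a $(d+s)\times(d+t)$ matrix of
linear forms. Every component of its zero set has codimension at most $st$. If
$J$ has codimension $st$, then the quotient ring is Cohen--Macaulay.
\end{Thm}

\section{Finite-Dimensional Models}
\label{sec.models}

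We begin with the image. For linear systems, the formula below goes back to
Kalman and Tether \cite{Kalman,Tether}. Minimal rational approximants of
noncommutative series were constructed by Hespel and Jacob \cite{Hespel,HJ}.
Here the condition $T_ey=y$ must be preserved as well. The proof selects
generators degree by degree, as in Cohn's weak algorithm \cite{Cohn}.

\begin{Thm}
\label{t.image}
For all $n,d\ge1$, a point $p\in\CC^{\Sigma^n}$ lies in
$\image\mathbf g_{n,d}$ if and only if
\[
\delta(p):=\sum_{i=0}^n r_{i,n-i}-\sum_{i=0}^{n-1}r_{i,n-1-i}\le d.
\]
\end{Thm}

\Pf Let $L_j\subset S_j$ be the right kernel of $H_{n-j,j}$. The codimension of
$\bar L_j$ in $\bar S_j$ is $\rho_j:=r_{n-j,j}-r_{n-j,j-1}$, and
$\delta(p)=\sum_{j=0}^n\rho_j$.

``$\Rightarrow$'': The space $M=\{v\in S\mid T_vy=0\}$ has codimension at most
$d$, and $M\cap S_j\subset L_j$. Hence $\sum_j\rho_j\le d$.

``$\Leftarrow$'': We may assume $p\neq0$, so that $L_0=0$. Put
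$L_{n+1}=S_{n+1}$. For $1\le j\le n+1$ we have $VL_{j-1}\subset L_j$. Choose
$G_j\subset L_j$ mapping isomorphically onto a complement of $V\bar L_{j-1}$ in
$\bar L_j$, and let $M=\sum_jPG_j$.

By (F2), $\bigoplus_{i\le j}V^{\otimes(j-i)}\otimes\bar G_i$ maps isomorphically
onto $\bar L_j$ for $j\le n$, and onto $\bar S_j$ for $j>n$. So leading terms do
not cancel in the sum defining $M$. It follows that $\dim S/M=\delta(p)$ and
\[
M\cap S_n=\sum_{j\le n}P_{n-j}G_j\subset\ker p.
\]
Therefore $p$ extends to a linear form $\pi$ on $S/M$. Let $T_\gamma$ be
multiplication by $\gamma$ on $S/M$ and $y$ the class of $1$. Padding with zeros
gives a parametrization of size $d$.\done

\begin{Rem}
\label{r.flat}
Put $\rho'_i=r_{i,n-i}-r_{i-1,n-i}$. Regrouping terms gives
\[
\delta(p)=r_{i,j}+\sum_{h>i}\rho'_h+\sum_{h>j}\rho_h
\qquad\text{for } i+j\in\{n-1,n\}.
\]
Since $V\bar L_j\subset\bar L_{j+1}$, the vanishing of $\rho_j$ implies that of
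$\rho_{j+1}$, and likewise for $\rho'$. The rank equalities of
\cite[theorem 3.1]{S09} therefore force both sums to vanish for $i=j=a$. In that
special case $\delta(p)=r_{a,a}$.
\end{Rem}

Next we turn to generic points. For $n\ge2d-1$ the dimension is given in
\cite[theorem 5.2]{S14}. The inversion used in the proof of (i) is the usual
realization algorithm. See \cite{Huang,Sharan} for realization from strings of
logarithmic length.

\begin{Thm}
\label{t.dim}
\begin{enumerate}
\item[(i)] If $d\le D_{n-1}$, then $\dim X_{n,d}=(k-1)d^2+d$.
\item[(ii)] If $D_{n-1}\le d\le D_n$, then $X_{n,d}$ has codimension $st$. In
particular, $I_{n,d}=J_{n,d}=0$ for $d\ge D_n$.
\end{enumerate}
In both cases $I_{n,d}=J_{n,d}:\Delta^\infty$ for a product
$\Delta\notin I_{n,d}$ of at most three Hankel minors.
\end{Thm}

\Pf For generic parameters, the vectors $\pi T_u$ with $u\in P_i$ span a space
of dimension $\min(\alpha_i,d)$, and the vectors $T_vy$ with $v\in S_j$ span one
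of dimension $\min(k^j,d)$. Both conditions are open, so one example for each
suffices. Use $e$ and a basis of $V'$ as letters, and list strings by increasing
length.

For the first condition, take the first $d$ strings as a basis, with $\pi=1$.
Let letters act by right multiplication, replacing strings outside the basis by
zero, except that $e$ fixes the last string. Then $T_e$ has the eigenvalue $1$,
which provides $y\ne0$. For the second, use the basis of $S$ formed by the
strings not ending in $e$, and factor out all but its first $d$ members.
Consequently, for generic parameters,
\begin{equation}
\label{eq.generic}
r_{i,j}=\min(\alpha_i,k^j,d)\qquad\text{whenever }\max(\alpha_i,k^j)\ge d.
\end{equation}

(i) Choose $i+j=n-1$ with $\alpha_i,k^j\ge d$. By (\ref{eq.generic}), $H_{i,j}$
has a $d\times d$ submatrix $H=[p(u_gv_h)]$ with $\Delta:=\det H\notin I_{n,d}$.
Over the ring $(\CC[p]/J_{n,d})[\Delta^{-1}]$ define rows, columns and matrices
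\[
\pi(u)=(p(uv_h))_h,\qquad y(v)=H^{-1}(p(u_gv))_g,\qquad
T_\gamma=H^{-1}[p(u_g\gamma v_h)].
\]
The vanishing of the minors bordering $H$ says that $p(uv)=\pi(u)y(v)$ on
$P_i\times S_{j+1}$ and on $P_{i+1}\times S_j$. Hence
$\pi(u\gamma)=\pi(u)T_\gamma$ and $y(\gamma v)=T_\gamma y(v)$ for $u\in P_i$,
$v\in S_j$. So $T_ey(1)=y(1)$, and $(\pi(1),T,y(1))$ parametrizes $p$ over this
ring.

The vector $y(1)$ vanishes at no point, since $p$ does not. The equations
$T_ey=y$ define a smooth scheme where $y\ne0$. Thus every invariant is zero in
our ring, which proves the statement on ideals.

If $p$ comes from parameters and $\Delta(p)\neq0$, the recovered parameters are
conjugate to the given ones by the invertible matrix with columns $T_{v_h}y$.
For fixed $y$, a generic fiber is therefore a free orbit of the stabilizer of
$y$ in $\mathrm{GL}_d$. The image has dimension $kd^2-(d^2-d)$.

(ii) The case $n=1$ is covered by (i). For $n\ge2$, let $\Delta$ be the product
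of a $d$-minor of $H_{a,b}$, an $\alpha_{a-1}$-minor of $H_{a-1,b}$ and a
$k^{b-1}$-minor of $H_{a,b-1}$. By (\ref{eq.generic}) we can choose
$\Delta\notin I_{n,d}$. Let $p\in Y_{n,d}$ with $\Delta(p)\ne0$. Then
$\rho'_{a+1}=\rho_{b+1}=0$, so $\delta(p)=d$ by remark \ref{r.flat}, and
$p\in X_{n,d}$.

Near $p$, the ideal $J_{n,d}$ is generated by the $st$ entries of a Schur
complement. Their differentials span the image of $K\otimes L\to S_n$, where $K$
and $L$ are the left and right kernels of $H_{a,b}$. This map is injective by
(F2), because $K\cap P_{a-1}=0$ and $L\cap S_{b-1}=0$. So $J_{n,d}$ defines a
scheme that is smooth of codimension $st$ at $p$. Both claims follow.\done

\section{The Ideal of Invariants}
\label{sec.ideal}

For $n\ge2$ we define the threshold
\begin{equation}
\theta_n:=\frac{(k+1)k^a-1}{\nu},\qquad
\nu:=\begin{cases}k&n\text{ odd},\\ 2k-1&n\text{ even}.\end{cases}
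\end{equation}
It satisfies $D_{n-1}\le\theta_n<D_n$. We recall that there are no invariants
for $d\ge D_n$.

\begin{Thm}
\label{t.main}
Let $k,n\ge2$ and $1\le d<D_n$.
\begin{enumerate}
\item[(a)] If $d\ge\theta_n$, then $I_{n,d}=J_{n,d}$. That is, the prime ideal of
invariants is generated by the $(d+1)$-minors of $H_{a,b}$. Moreover, the
coordinate ring of $X_{n,d}$ is Cohen--Macaulay.
\item[(b)] If $d\le\theta_n-2k^{a/2}$, then $Y_{n,d}\ne X_{n,d}$. The same holds
if $d<D_{n-1}$, and also if $k=2$ and $n$ is even.
\end{enumerate}
\end{Thm}

In the proof we omit the subscripts $n,d$ and write
\[
A=\dim\bar P_a=k^a,\quad B=\dim\bar S_b=(k-1)k^{b-1},\quad
\sigma=s/A,\quad \tau=t/B.
\]
The threshold is the value of $d$ at which $\sigma+\tau=1$. Indeed,
\begin{equation}
\label{eq.sigmatau}
\sigma+\tau-1=\frac{\nu(\theta_n-d)}{(k-1)A}.
\end{equation}

\subsection{Above the Threshold}

\noindent\textbf{Proof of theorem \ref{t.main}(a).} We will count the points of
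$Y$ according to subspaces of their kernels, as is customary for linear sections
of determinantal varieties \cite{Eisenbud}. The difficulty is that a kernel
containing elements of low degree can impose far fewer conditions than expected.
Three lemmas will show that such kernels are rare enough.

Consider any block $H_{i,j}$. The number of linear conditions for $K\subset S_j$
to lie in its right kernel is $\dim P_iK$. For $K\subset P_i$ and the left
kernel it is $\dim KS_j$, which is at least
$\dim KP_{j-1}V'=(k-1)\dim KP_{j-1}$. We treat both sides at once by putting
\[
(Q,m,\ell,\iota)=(S,j,i,1)\qquad\text{or}\qquad (P,i,j-1,k-1).
\]
We assume $m,\ell\ge1$. For $K\subset Q_m$ of dimension $c$, set
\[
N(K)=\iota\dim P_\ell K,\quad q=\dim\bar Q_m,\quad q'=\iota k^\ell,\quad
c'=\iota\alpha_\ell-(\dim Q_m-c).
\]
Let $\Omega$ be a constructible family of such $K$ on which $N$ is constant. The
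$p\in S_{i+j}^*$ whose kernel contains a member of $\Omega$ form a set of
codimension at least
\[
\chi:=N(K)-\dim\Omega.
\]

Write $K_h=K\cap Q_h$, and define subspaces of $Q_m$ by
\[
K^{(0)}=K,\qquad K^{(h+1)}=K^{(h)}+V(K^{(h)}\cap Q_{m-1}).
\]
To $K$ we attach a \emph{core} $C$. This is either the \emph{small core}
$K_{m-1}$ or the \emph{large core} $K\cap(VK_{m-1}+Q_{m-1})$. Put
\[
x=\dim C,\quad f=c-x,\quad z_h=\dim\overline{C^{(h)}},\quad
o_h=\dim\bigl(\bar K\cap\overline{C^{(h)}}\bigr)-z_0 .
\]
Then $0\le o_h\le\min(f,z_h)$ and $f\le q$. We partition the Grassmannian into
finitely many constructible families $\Omega$ on which all dimensions attached to
$K$, here and below, are constant. The corresponding family of cores is denoted
by $\Omega_0$.

\begin{Lem}
\label{l.count}
Let $\mu=\max_{0\le h\le\ell}\,o_h(q-z_h-f+o_h)$. For either core,
\begin{align}
N(C)&=q'\sum_{h=0}^\ell k^{-h}z_h+\iota\dim(C^{(\ell)}\cap Q_{m-1}),
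\label{eq.N}\\
\chi&\ge fc'+N(C)-\dim\Omega_0+\mu-q'\sum_{h=1}^\ell k^{-h}o_h.
\label{eq.chi}
\end{align}
\end{Lem}

\Pf Write $C=C_{m-1}\oplus U$. Then $P_\ell C=P_{\ell-1}C^{(1)}+V^\ell U$. The
first summand lies in $Q_{m+\ell-1}$, while $V^{\otimes\ell}\otimes U$ embeds in
$\bar Q_{m+\ell}$ by (F2). Hence
$\dim P_\ell C=k^\ell z_0+\dim P_{\ell-1}C^{(1)}$. Iterating gives (\ref{eq.N}),
and the same argument applies to $K$.

Since $K^{(h)}\supset K+C^{(h)}$, we have
$\dim\overline{K^{(h)}}\ge z_h+f-o_h$. Therefore
\[
N(K)\ge N(C)+\iota\alpha_\ell f-q'\sum_{h=1}^\ell k^{-h}o_h.
\]
For fixed $C$, the space $K/C$ lies in a Grassmannian of dimension
$f(\dim Q_m-c)$. The preimage of $\overline{C^{(h)}}$ in $Q_m$ gives a fixed
subspace of $Q_m/C$ of codimension $q-z_h$, which $K/C$ meets in dimension
$o_h$. This Schubert condition has codimension $o_h(q-z_h-f+o_h)$. So
$\dim\Omega\le\dim\Omega_0+f(\dim Q_m-c)-\mu$, and (\ref{eq.chi}) follows.\done

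\begin{Lem}
\label{l.large}
Suppose $q'\le k(k-1)q$, and use the large core. Put
\[
\omega'=\frac{q'}k-\frac q{k-1},\qquad
\omega''=\Bigl(1-\frac fq\Bigr)\frac{q'}k-\frac q{k(k-1)}.
\]
There are integers $g',g''\ge0$ with $g'+g''\le x$ such that
\[
\chi\ge fc'+\Bigl(1-\frac fq\Bigr)q'x-k\binom x2+g'\omega'+g''\omega''.
\]
If $Q=P$ and $x>0$, then $g'+g''\ge1$.
\end{Lem}

\Pf The choice of core gives $o_1=0$. From the identity
\[
o_h(q-z_h-f+o_h)=qo_h-fz_h+(f-o_h)(z_h-o_h)
\]
we get $qo_h\le\mu+fz_h$. As $q'\sum_{h\ge2}k^{-h}\le q$, lemma \ref{l.count}
yields
\begin{equation}
\label{eq.large}
\chi\ge fc'+\Bigl(1-\frac fq\Bigr)N(C)
+\frac fq\,q'\Bigl(z_0+\frac{z_1}k\Bigr)-\dim\Omega_0.
\end{equation}

We estimate the last three terms by counting generators of $C$. Let
$x_i=\dim C_i/C_{i-1}$ and $R_i=C_{i-1}+VC_{i-1}$. For $1\le i\le m$ put
$g_i=\dim(C_i+R_i)/R_i$. Put $g_0=x_0$ if $Q=P$, and $g_0=0$ if $Q=S$. Then
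$g_i\le x_i$. Define
\[
g'=g_m+g_{m-1},\qquad g''=\sum_{i\le m-2}g_i.
\]
If $Q=P$ and $i$ is minimal with $C_i\ne0$, then $g_i=x_i\ge1$. This is the last
assertion of the lemma.

We have $\dim R_1=kx_0+g_0$. By (F2), $\dim R_{i+1}=\dim R_i+g_i+kx_i$ for
$i\ge1$. Hence $\dim(C+VC)=kx+g'+g''$. Multiplying by $V^{\ell-1}$ and using
(F1), we obtain
\begin{equation}
\label{eq.one}
N(C)\ge q'\bigl(x+(g'+g'')/k\bigr).
\end{equation}
Further, $z_0=x_m$. Also $z_1=kx_{m-1}$, unless $Q=S$ and $m=1$, in which case
$g_{m-1}=0$. Thus
\begin{equation}
\label{eq.two}
z_0+z_1/k\ge g'.
\end{equation}

Finally, $C_0$ is determined by its dimension. For $i\ge1$, the space $C_i$ is
spanned by $C_{i-1}$, by $x_i-g_i$ vectors of $VC_{i-1}$, and by $g_i$ vectors of
$Q_i$. For $i=m$ these last vectors lie in $VC_{m-1}+Q_{m-1}$. Counting their
coordinates gives
\begin{equation}
\label{eq.three}
\begin{split}
\dim\Omega_0&\le k\sum_i x_i\dim C_{i-1}+g'\dim Q_{m-1}+g''\dim Q_{m-2}\\
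&\le k\binom x2+\frac{g'q}{k-1}+\frac{g''q}{k(k-1)}.
\end{split}
\end{equation}
Insert (\ref{eq.one})--(\ref{eq.three}) into (\ref{eq.large}). The coefficient
of $g''$ is $\omega''$, and that of $g'$ is at least $\omega'$.\done

For the block $H_{a,b}$ itself we use the left kernel if $n$ is odd and the
right kernel if $n$ is even:
\[
(Q,c,c',q,q')=\begin{cases}(P,\,s,\,t-1,\,A,\,B)&n\text{ odd},\\
(S,\,t,\,s,\,B,\,A)&n\text{ even}.\end{cases}
\]
In both cases $m=\ell=a$. A point belongs to $Y$ if and only if this kernel
contains a subspace $K$ of dimension $c$.

\begin{Lem}
\label{l.key}
Let $\theta_n\le d<D_n$. The points of $Y$ for which this kernel meets $Q_{a-1}$
nontrivially form a set of codimension greater than $st$ in $S_n^*$.
\end{Lem}

\Pf For $k=2$ and even $n$ the range of $d$ is empty. In the first three cases
below we prove $\chi>st$ whenever $x>0$. By (\ref{eq.sigmatau}) we have
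$\sigma+\tau\le1$. In particular,
\begin{equation}
\label{eq.slack}
\Bigl(1-\frac fq\Bigr)q'\ \ge\ \frac{q'}q\,x+
\begin{cases}t&n\text{ odd},\\ s&n\text{ even}.\end{cases}
\end{equation}
For even $n$, comparison with the value $d=\theta_n$ also gives
\begin{equation}
\label{eq.tau}
\tau\le\tau_0\le1-\sigma,\qquad\text{where }
\tau_0=\frac{k(k-2)+k/A}{(k-1)(2k-1)}<\frac12 .
\end{equation}

\emph{Case 1: $n$ odd, $k\ge3$.} Here $q'=(k-1)A$ and $d\ge k^a+k^{a-1}$. Thus
$f\le s\le\alpha_{a-2}<A/6$. It follows that $\omega'\ge A/6$ and
$\omega''\ge7A/18$. Lemma \ref{l.large} and (\ref{eq.slack}) give
\[
\chi-st\ge-f+(k-1)x^2-k\binom x2+\frac A6>0.
\]

\emph{Case 2: $n$ even, $k=3$.} Here $q'=3q/2$, and $f<q/2$ by (\ref{eq.tau}).
So $\omega'=0$ and $\omega''>0$. Lemma \ref{l.large} and (\ref{eq.slack}) give
\[
\chi-st\ge\frac32x^2-3\binom x2>0.
\]

\emph{Case 3: $n$ even, $k\ge4$.} We use the small core, so that $z_0=0$. Put
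$\varphi=f/q$, $\xi=x/q$ and $\zeta_h=z_h/q$. Then $\varphi+\xi=\tau<1/2$. For
$0\le o\le\varphi$ and $\varphi>0$ we have
\[
\varphi\zeta^2+2o(1-\zeta-\varphi+o)-o
=\frac{(\varphi\zeta-o)^2}{\varphi}
+o(1-2\varphi)\Bigl(1-\frac o\varphi\Bigr)\ge0.
\]
Hence $o_h\le2\mu/q+q\varphi\zeta_h^2$, which is also true if $f=0$. Since
$2(q'/q)\sum_{h\ge1}k^{-h}=2k/(k-1)^2<1$, inequality (\ref{eq.chi}) implies
\begin{equation}
\label{eq.small}
\chi\ge fs+N(C)-\dim\Omega_0-qq'\varphi\sum_{h=1}^ak^{-h}\zeta_h^2.
\end{equation}

For $1\le h\le a$ let $\lambda_h=\dim(C_{a-h}/C_{a-h-1})/\dim\bar S_{a-h}$. The
$\zeta_h$ are nondecreasing. Moreover $\lambda_h\le\zeta_h$, since
$V^hC_{a-h}\subset C^{(h)}$. Note that $\dim\bar S_{a-h}=qk^{-h}$ for $h<a$,
whence
\[
\xi=\sum_{h=1}^ak^{-h}\lambda_h+\frac{\lambda_ak^{-a}}{k-1}.
\]
Define
\[
\eta=\sum_{h=1}^ak^{-h}(\zeta_h-\lambda_h)\ge0,\qquad
\psi=\sum_{h=1}^ak^{-h}\lambda_h(1-\zeta_h)\in[0,\xi].
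\]
If $\lambda_a\ne0$, then $\lambda_a=1$ and $C^{(a)}=S_a$. So the last term of
(\ref{eq.N}) is at least $\lambda_ak^{a-1}$. Using also
$\zeta_h^2\le\zeta_h-\lambda_h(1-\zeta_h)$, we get
\[
N(C)\ge qq'(\xi+\eta),\qquad \sum_{h=1}^ak^{-h}\zeta_h^2\le\xi+\eta-\psi.
\]
For $i\ge h$ we have $1-\lambda_i\le(1-\zeta_h)+(\zeta_i-\lambda_i)$. Hence
\[
\dim S_{a-h}/C_{a-h}=\sum_{i=h}^a(1-\lambda_i)\dim\bar S_{a-i}
\le q'k^{-h}(1-\zeta_h)+q'\eta.
\]
Choosing $C_1,\dots,C_{a-1}$ successively therefore gives
\[
\dim\Omega_0\le\sum_{h=1}^{a-1}qk^{-h}\lambda_h\dim S_{a-h}/C_{a-h}
\le qq'(\psi/k+\xi\eta).
\]
With these bounds, (\ref{eq.small}) becomes
\[
\frac{\chi-st}{qq'}\ge
\eta(1-\tau)+(\xi-\psi)(1-\sigma-\varphi)+\psi\Bigl(1-\sigma-\frac1k\Bigr).
\]
Here $1-\sigma-\varphi\ge\xi>0$, and $1-\sigma\ge\tau_0>1/3>1/k$. So the right
side is positive.

\emph{Case 4: $n$ odd, $k=2$.} Now $A=B\ge4$, $s=t-1$ and $t\le A/2$. Here we
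apply lemma \ref{l.large} to two smaller blocks: the left kernel of $H_{a-1,b}$
and the right kernel of $H_{a,b-1}$. Let $K$ have any dimension $c$ with
$1\le c\le t$. For both blocks,
\[
q=A/2,\quad q'=A,\quad c'\ge A-1+c,\quad \omega'=0,\quad \omega''\ge-f.
\]
Consequently
\begin{equation}
\label{eq.wide}
\begin{split}
\chi&\ge f(A-1+c)+(A-2f)x-x(x-1)-fx\\
&=c(A-1-c)+2f^2+2x\ >\ c(A-1-c).
\end{split}
\end{equation}

Let $c_1,c_2$ be the dimensions of these two kernels, in the order given. They
depend only on $p|_{S_{n-1}}$, and $c_1>0$ on the set in question. Take
$c=\min(\max(c_1,c_2),t)$. By (\ref{eq.wide}), the restrictions with given
$c_1,c_2$ have codimension greater than $c(A-1-c)$ in $S_{n-1}^*$.

Fix such a restriction. The remaining coordinates of $p$ fill an $A\times A$
corner of $H_{a,b}$, each occurring once. Write $r=r_{a-1,b-1}$,
$r'=r_{a-1,b}$ and $r''=r_{a,b-1}$. Row and column operations give
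$r_{a,b}=r'+r''-r+\rk Z$. Here $Z$ has size $(A-r''+r)\times(A-r'+r)$ and is a
surjective affine function of that corner. The condition $r_{a,b}\le d$ is
therefore either impossible or of codimension
\[
(A-d+r')^+(A-d+r'')^+=(s-c_1)^+(t-c_2)^+\ge(s-c)(t-c).
\]
Since $s+t\le A-1$, the total codimension exceeds
$c(A-1-c)+(s-c)(t-c)\ge st$.\done

\noindent\textbf{Proof of theorem \ref{t.main}(a) (cont.).} It remains to
consider the subspaces $K$ with $K\cap Q_{a-1}=0$. For even $n$, each of them
imposes exactly $\alpha_at$ conditions. The pairs $(K,p)$ then form a vector
bundle over an open subset of a Grassmannian.

For odd $n$, the space $KS_b=KP_{b-1}V'\oplus K\cdot1$ has dimension $sk^b-j$,
where $j=\dim(K\cap P_{a-1}(e-1))$. The $K$ with a given $j>0$ have codimension
$j(d-\alpha_{a-1}+j)>j$ in a Grassmannian of dimension $sd$. They contribute a
set of codimension greater than $sk^b-sd=st$. Over the open set $j=0$ we again
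have a vector bundle.

Together with lemma \ref{l.key}, this exhibits $Y$ as the union of one
irreducible set and finitely many sets of codimension greater than $st$. By
theorem \ref{t.he}, $Y$ is irreducible. By theorem \ref{t.dim}, $X$ is a
component of $Y$ of codimension $st$, along which $J$ is generically reduced.
Hence $Y=X$, and $\CC[p]/J$ is Cohen--Macaulay by theorem \ref{t.he}. A
generically reduced Cohen--Macaulay ring is reduced, so $J=I$.\done

\subsection{Below the Threshold}

\noindent\textbf{Proof of theorem \ref{t.main}(b).} As $X$ is irreducible, it
suffices to find a closed subset of $Y$ that has dimension at least $\dim X$ and
does not contain $X$. The following three cases cover the statement.

\emph{Case 1: $D_{n-1}\le d\le\theta_n-2k^{a/2}$.} Here $\sigma,\tau\le1$. Let
$i=\lceil a/2\rceil$, $s_0=\alpha_{i-1}$ and $t_0=k^{b-a+i-1}$. Since
$\nu(\theta_n-d)\ge2k^{a/2+1}\ge k^i+k^{a-i+1}$, equation (\ref{eq.sigmatau})
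gives
\begin{equation}
\label{eq.below}
\sigma+\tau\ge1+s_0/A+k^{-i}.
\end{equation}
Thus $s\ge s_0$. Also $t\ge t_0$, because $t_0/B=s_0/A+1/((k-1)A)$.

The linear space $\Lambda=\{p\mid p(S_{b+i-1})=0\}$ has codimension $At_0$ and
does not contain $X$. On it, $s_0$ rows and $t_0$ columns of $H_{a,b}$ vanish.
By theorem \ref{t.he}, the codimension of $Y\cap\Lambda$ in $S_n^*$ is at most
\[
At_0+(s-s_0)(t-t_0)=st+At_0\bigl(1+s_0/A-\sigma-\tau(1-k^{-i})\bigr).
\]
By (\ref{eq.below}) this is at most $st$, the codimension of $X$.

\emph{Case 2: $k=2$, $n$ even, $A/2\le d<A$.} Choose $c=2^j$ with $t\le c<2t$,
and put $d'=c-t$. Then $j\le a-1$. If $p(S_{a+j})=0$, then $c$ columns of
$H_{a,a}$ and $c-1$ rows of $H_{a-1,a+1}$ vanish, so both ranks are at most
$A-c=d-d'$. All other $H_{i,n-i}$ have at most $A/2$ rows or columns. By
subadditivity of rank, $Y$ contains
\[
Z=\{p\mid p|_{S_{a+j}}\in X_{a+j,d'}\},\qquad\text{where }X_{a+j,0}=\{0\}.
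\]
We have $d'<c\le\min(d,D_{a+j-1})$. So theorem \ref{t.dim}(i) shows that $Z$ does
not contain $X$, and that
\[
\dim Z-\dim X=A(A-c)+d'^2+d'-d^2-d=(A-c)(2t-c-1)\ge0.
\]

\emph{Case 3: $d<D_{n-1}$.} Now $\dim X=(k-1)d^2+d$. Consider
\[
Z_{n,d}:=\{p\in Y_{n,d}\mid p(S_{n-1})=0\},
\]
which does not contain $X$. Its elements are the forms on
$V^{\otimes(n-1)}\otimes V'$ whose prefix--suffix flattenings have rank at most
$d$, that is, tensor trains. Tensoring on the left with a fixed nonzero form
shows that $\dim Z_{n,d}$ is nondecreasing in $n$.

Let $i,j$ be minimal with $\alpha_i>d$ and $k^j>d$. Then $j\in\{i,i+1\}$, and
our assumption means $n\ge i+j+1$. Put $E=k^i$ and $F=(k-1)k^{j-1}$, both of
which exceed $d/2$. For $n=i+j+1$, the set $Z_{n,d}$ consists of the
$E\times k\times F$ tensors whose first and third flattenings have rank at most
$d$. Its generic element has ranks $u=\min(E,d)$ and $v=\min(F,d)$, as $u\le kv$
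and $v\le ku$. Choosing the two subspaces first gives
\[
\dim Z_{n,d}=u(E-u)+v(F-v)+kuv.
\]
We compare this with $(k-1)d^2+d$.
\begin{itemize}
\item If $E,F\ge d$, it is at least $kd^2$.
\item If $E\ge d>F$, it is at least $kdF\ge(k-1)d(d+1)$.
\item If $E<d$ and $k\ge3$, then $d<kE/(k-1)$ and $F=(k-1)E\ge d$. The dimension
is $d((2k-1)E-d)$, and $(2k-1)E\ge k^2E/(k-1)>kd$.
\end{itemize}
Each bound suffices. If $E<d$ and $k=2$, then $d\le2E-2$, and the length
$n=2i+2$ is covered by case 2. For $n=2i+3$, the set $Z_{n,d}$ consists of all
$2E\times2E$ matrices of rank at most $d$. Its dimension is
$d(4E-d)\ge d^2+d$. Larger $n$ follow by monotonicity.\done

\section{Long Strings}
\label{sec.long}

Conjecture 3.5 of \cite{S09} states that $X_{n,d}=Y_{n,d}$ for $n\ge2d-1$. In
this range no case is left open.

\begin{Thm}
\label{t.long}
Let $n\ge2d-1$. Then $X_{n,d}=Y_{n,d}$ if and only if $n=1$ or
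$(k,n,d)=(2,3,2)$. If moreover $d\ge2$ and $n\ge4$, then
$Y_{n,d}\setminus X_{n,d}$ contains strictly positive probability distributions.
\end{Thm}

\Pf ``$\Leftarrow$'': For $n=1$ both varieties are the whole space. The case
$(2,3,2)$ is known \cite{S14,Critch}. It also follows from the proof of theorem
\ref{t.main}(a), since the set in lemma \ref{l.key} is then given by $p(S_2)=0$
and has codimension $4>st=2$.

``$\Rightarrow$'': For $n=2$ we have $d=1$ and
$\dim Z_{2,1}=2k-2\ge k=\dim X_{2,1}$. For $n\ge3$ we have
$d\le(n+1)/2$, hence $d<D_{n-1}$ unless $(k,n,d)=(2,3,2)$. So theorem
\ref{t.main}(b) applies.

For the last statement put $r=d-1$, and let $W$ be the closure of
$X_{n,1}+Z_{n,r}$. Then $W\subset Y_{n,d}$. Restricting to $S_{n-1}$ shows that
$\dim W\ge k+\dim Z_{n,r}$. Since $r_{1,1}\le1$ on $W$, it does not contain
$X_{n,d}$.

We check that $\dim W\ge(k-1)d^2+d$. For $d=2$ this follows from
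$\dim Z_{4,1}=4(k-1)$. For $r\ge2$ we may take $n=2r+1$. By \cite{HRS}, tensor
trains of format $k_1\times\dots\times k_n$ and ranks
$1=u_0,u_1,\dots,u_n=1$ have dimension
\[
\sum_{i=1}^nk_iu_{i-1}u_i-\sum_{i=1}^{n-1}u_i^2,
\]
provided that $u_{i-1}\le k_iu_i$ and $u_i\le k_iu_{i-1}$. Use the format
$k\times\dots\times k\times(k-1)$ and the ranks
$(1,2,\dots,r,r,r,\dots,2,1,1)$, in which $r$ occurs three times. The dimension
is
\[
(k-1)\sum_{i=1}^nu_{i-1}u_i-(r-1)\ge(k-1)(4r^2-2r+1)-(r-1).
\]
Hence $\dim W-\dim X_{n,d}\ge k+(k-1)(3r^2-4r)-2r\ge0$.

It follows that $W\not\subset X_{n,d}$. Now $W$ is the closure of the image of a
real polynomial map, whose arguments are a vector in $\CC^k$ and the matrices of
a tensor train. Its values are strictly positive on a nonempty open set of real
arguments, namely near a positive vector and the zero train. Strictly positive
points are therefore Zariski dense in $W$. One of them lies outside the cone
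$X_{n,d}$, and we normalize it.\done

\section{Hidden Markov Models}
\label{sec.hmm}

The unconstrained hidden Markov model on $d$ states is the restriction of
$\mathbf g_{n,d}$ to $y=(1,\dots,1)^T$ and $T_\gamma=O_\gamma M$. Here $M$ has
unit row sums, and the $O_\gamma$ are diagonal and sum to the identity. For $k=2$
and $n\ge2d-1$, the closure of its image is $X_{n,d}$
\cite[corollary 5.7]{S14}. By marginalization, this holds for every $n$. Theorem
\ref{t.main} thus has the following consequence.

\begin{Cor}
Consider the hidden Markov model with two letters and $d$ hidden states, on
strings of length $n\ge2$.
\begin{enumerate}
\item[(a)] If $n=2a+1$ and $3\cdot2^{a-1}\le d\le2^{a+1}-2$, its ideal of
invariants is generated by the $(d+1)$-minors of $H_{a,a+1}$.
\item[(b)] If $n=2a+1$ and $d\le3\cdot2^{a-1}-2^{a/2+1}-\frac12$, or if $n=2a$
and $d<2^a$, the Hankel minors do not define its closure.
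\end{enumerate}
\end{Cor}

\begin{Xmp}
For six hidden states and $n=5$, the ideal is generated by the eight maximal
minors of a $7\times8$ matrix. For $n=21$, nonzero invariants exist precisely
when $d\le2046$. The minors generate them for $d\ge1536$, and fail to define the
variety for $d\le1471$.
\end{Xmp}

\section{Open Questions}

\begin{enumerate}
\item Decide the remaining cases in the window
$\theta_n-2k^{a/2}<d<\theta_n$. Is every failure there detected by one of the
linear spaces $\{p\mid p(S_j)=0\}$?
\item Below the threshold, theorem \ref{t.dim} gives $I_{n,d}$ only as a
saturation. Find generators, and classify the other components of $Y_{n,d}$.
\item For $k\ge3$ the hidden Markov variety is in general smaller than
$X_{n,d}$. Is there a similar threshold for its equations?
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{Bray} N.~Bray and J.~Morton. Equations defining hidden Markov models.
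In \emph{Algebraic Statistics for Computational Biology}, Cambridge University
Press, 2005.

\bibitem{BV} W.~Bruns and U.~Vetter. \emph{Determinantal Rings}. Lecture Notes
in Mathematics 1327, Springer, 1988.

\bibitem{Cohn} P.~M.~Cohn. \emph{Free Rings and Their Relations}. Second
edition, Academic Press, 1985.

\bibitem{Critch} A.~Critch. Binary hidden Markov models and varieties.
\emph{J. Algebr. Stat.} 4 (2013), 1--30.

\bibitem{Eisenbud} D.~Eisenbud. Linear sections of determinantal varieties.
\emph{Amer. J. Math.} 110 (1988), 541--575.

\bibitem{Heller} A.~Heller. On stochastic processes derived from Markov chains.
\emph{Ann. Math. Statist.} 36 (1965), 1286--1291.

\bibitem{Hespel} C.~Hespel. Approximation de s\'eries formelles par des s\'eries
rationnelles. \emph{RAIRO Inform. Th\'eor.} 18 (1984), 241--258.

\bibitem{HJ} C.~Hespel and G.~Jacob. Approximation of nonlinear dynamic systems
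by rational series. \emph{Theoret. Comput. Sci.} 79 (1991), 151--162.

\bibitem{HE} M.~Hochster and J.~A.~Eagon. Cohen--Macaulay rings, invariant
theory, and the generic perfection of determinantal loci. \emph{Amer. J. Math.}
93 (1971), 1020--1058.

\bibitem{HRS} S.~Holtz, T.~Rohwedder and R.~Schneider. On manifolds of tensors
of fixed TT-rank. \emph{Numer. Math.} 120 (2012), 701--731.

\bibitem{HPSS} S.~Ho\c{s}ten, N.~Chakrabarty Paul, O.~T.~P.~Schmidt and
D.~Skurt. Equations of tree tensor network varieties. arXiv:2608.19071, 2026.

\bibitem{Huang} Q.~Huang, R.~Ge, S.~Kakade and M.~Dahleh. Minimal realization
problems for hidden Markov models. arXiv:1411.3698, 2014.

\bibitem{Ito} H.~Ito, S.-I.~Amari and K.~Kobayashi. Identifiability of hidden
Markov information sources and their minimum degrees of freedom. \emph{IEEE
Trans. Inform. Theory} 38 (1992), 324--333.

\bibitem{Kalman} R.~E.~Kalman. On minimal partial realizations of a linear
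input/output map. In \emph{Aspects of Network and System Theory}, Holt, Rinehart
and Winston, 1971.

\bibitem{S09} A.~Sch\"onhuth. Equations for hidden Markov models.
arXiv:0901.3749, 2009.

\bibitem{S14} A.~Sch\"onhuth. Generic identification of binary-valued hidden
Markov processes. \emph{J. Algebr. Stat.} 5 (2014), 72--99.

\bibitem{Sharan} V.~Sharan, S.~Kakade, P.~Liang and G.~Valiant. Learning
overcomplete HMMs. arXiv:1711.02309, 2017.

\bibitem{Tether} A.~J.~Tether. Construction of minimal linear state-variable
models from finite input-output data. \emph{IEEE Trans. Automat. Control} 15
(1970), 427--436.

\end{thebibliography}

\end{document}
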